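\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\AdaB}{\textsc{AdaBound}}
\newcommand{\AMSB}{\textsc{AMSBound}}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\Sgd}{\textsc{Sgd}}

\title{How Fast Does AdaBound Become SGD?\\
The Sharp Worst-Case Loss Gap on Smooth Online Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\AdaB{} and \AMSB{} confine their learning rates to a shrinking interval, so that they start as adaptive methods and end as \Sgd.
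Their analysis compares them with the best fixed decision.
We compare them with \Sgd{} itself, run from the same point on the same losses.
The setting is projected online convex optimization with $1/\sqrt t$ step decay, a feasible set of Euclidean radius at most $R$, and smooth losses with gradient norms at most $G$.
With the default bound functions, the learning rates agree with those of \Sgd{} up to a factor $1+O(1/t)$.
We prove that the worst-case difference in cumulative loss after $T$ rounds, over all dimensions and feasible sets, is nevertheless
\[
\big(\sqrt{2\pi}+o(1)\big)\,\frac{RG\,T}{\sqrt{\log T}}.
\]
Either method can be the loser.
The examples depend on $T$, have linear losses, and need only $O(\log T)$ dimensions to come within any fixed fraction of this value.
A hard switch from \Adam{} to \Sgd{} at a fixed time has the same worst case.
For bounds that approach their limit like $t^{-p}$, the constant is $\sqrt{\pi/\min\{p,1/2\}}$.
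Without smoothness, the default methods with momentum turned off can differ from \Sgd{} by $\Omega(T)$ in the plane.
\end{abstract}

\section{Introduction}

Adaptive methods such as \Adam{} \citep{adam} often make quick early progress, yet stochastic gradient descent (\Sgd) can reach better solutions \citep{wilson}, and \Adam{} can fail on simple convex problems \citep{reddi}.
One response is to begin with the former and finish with the latter.
\citet{switch} do so by a switch.
\citet{luo} do so gradually: their \AdaB{} and \AMSB{} clip each learning rate between two bound functions with a common limit.

The guarantee offered for this design is $O(\sqrt T)$ regret against a fixed decision.
\citet{savarese} showed that the original statement is incorrect for general bound functions, and proved a replacement that covers the default ones.
He also found in experiments that \AdaB{} performs much like \Sgd{} with matching momentum.
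A regret bound does not establish such a resemblance, since many unrelated algorithms satisfy it.
The natural strengthening replaces the fixed decision by the trajectory of \Sgd.
If the update rule turns into that of \Sgd, how quickly does the loss follow?

We answer this question for smooth convex losses on bounded feasible sets, with the $1/\sqrt t$ decay used in the theory of \citet{luo}.
Whenever the bounds close, the difference in average loss tends to zero, uniformly over dimensions and feasible sets.
For the default bounds, however, its worst case is asymptotic to $RG\sqrt{2\pi/\log T}$, where $R$ bounds the radius of the set and $G$ the gradient norms.
Thus the strengthening fails not only at order $\sqrt T$, but at order $T^{1-c}$ for every $c>0$.
It fails even if the bound may grow polynomially with the dimension, because our examples have dimension $O(\log T)$.
Closing the bounds faster does not help, since one adaptive step at the start already produces the whole gap.

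Both directions rest on the same mechanism.
Two runs can accumulate different losses when the vector between them rotates.
Projection onto a convex set can sustain this rotation, but only by using part of the gradient norm at each of about $\log T$ time scales.
A Fourier inequality bounds this cost from below, and the convex hull of two helices attains it.

\section{Notations and Preliminaries}

\textbf{Notations}\quad
The norm $\|\cdot\|$ is Euclidean and logarithms are natural.
Products $\odot$ and quotients of vectors are taken coordinate by coordinate.
For a sequence $(x_t)$ we write $\Delta x_t=x_{t+1}-x_t$.
The weighted projection $\Pi_{\F,M}(y)$ minimizes $\|M^{1/2}(x-y)\|$ over $x\in\F$.
We identify $\C$ with $\R^2$, with its real inner product.

\medskip\noindent
\textbf{Online convex instances}\quad
Fix $R,G,L>0$.
An \emph{instance} consists of a compact convex set $\F\subset\R^d$ lying in a ball of radius $R$, a point $x_1\in\F$, and convex losses $f_1,\dots,f_T:\R^d\to\R$ whose subgradients on $\F$ have norm at most $G$.
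It is \emph{smooth} if each $\nabla f_t$ is $L$-Lipschitz on $\R^d$, and \emph{linear} if each $f_t$ is linear.

\medskip\noindent
\textbf{A generic overview of transition methods}\quad
Let $0<\eta_l(t)\le\alpha^*\le\eta_u(t)<\infty$, where $\eta_l$ is non-decreasing, $\eta_u$ is non-increasing, and
\[
\delta_t:=\eta_u(t)-\eta_l(t)\longrightarrow0 .
\]
Let $\beta_{1t}\in[0,\beta_1]$ be non-increasing, with $\beta_1<1$. Constant momentum is allowed.
A \emph{transition method} is Algorithm~\ref{alg} with any functions $\psi_t:[-G,G]^t\to[\eta_l(t),\eta_u(t)]$.

\begin{algorithm}[h]
\caption{Transition method}\label{alg}
\begin{algorithmic}[1]
\State $m_0=0$
\For{$t=1,\dots,T$}
\State $g_t=\nabla f_t(x_t)$ and $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\State $\eta_{t,i}=\psi_t(g_{1,i},\dots,g_{t,i})/\sqrt t$ for $i=1,\dots,d$
\State $x_{t+1}=\Pi_{\F,\operatorname{diag}(\eta_t^{-1})}(x_t-\eta_t\odot m_t)$
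\EndFor
\end{algorithmic}
\end{algorithm}

Table~\ref{tab} lists the main examples.
There $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ in each coordinate, with $v_0=0$, $\beta_2\in[0,1)$, $\alpha>0$ and $\alpha/0=\infty$.
The \emph{default bounds} of \citet{luo} are
\[
\eta_l(t)=\alpha^*\Big(1-\frac1{(1-\beta_2)t+1}\Big),\qquad
\eta_u(t)=\alpha^*\Big(1+\frac1{(1-\beta_2)t}\Big).
\]

\begin{table}[h]
\centering
\caption{Transition methods.}\label{tab}
\begin{tabular}{ll}
\toprule
Method & $\psi_t$\\
\midrule
\Sgd{} (with momentum $\beta_{1t}$) & $\alpha^*$\\
\AdaB & $\mathrm{Clip}(\alpha/\sqrt{v_t},\,\eta_l(t),\,\eta_u(t))$\\
\AMSB & $\mathrm{Clip}(\alpha/\max_{s\le t}\sqrt{v_s},\,\eta_l(t),\,\eta_u(t))$\\
Hard switch at a fixed time $\tau\ge1$ & $\alpha/(\sqrt{v_t}+\epsilon)$ for $t\le\tau$, where $\epsilon>0$; then $\alpha^*$\\
\bottomrule
\end{tabular}
\end{table}

A method has an \emph{adaptive start} if there are arbitrarily small $\gamma\ne0$ with $\psi_1(\gamma)\neq\alpha^*$.
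This holds for \AdaB{} and \AMSB{} whenever $\eta_u(1)>\alpha^*$.
It also holds for the hard switch, for which we may take $\delta_t=0$ when $t>\tau$.

\medskip\noindent
\textbf{The loss gap}\quad
Let $(y_t)$ be the iterates of \Sgd{} on the same instance, with $y_1=x_1$ and the same $\alpha^*$ and $\beta_{1t}$.
We study
\[
\Gamma_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big).
\]
Asymptotic notation refers to $T\to\infty$.
Implied constants and $o(1)$ terms may depend on the method, on $R,G,L$, and on the tolerance $\zeta$ below.
They never depend on the dimension or the instance.

\section{The Loss Gap Caused by an Adaptive Start}

Picture the two iterates as the ends of a short rod that is carried around a circle:
\[
P^\pm(\theta)=\big(\rho\pm\tfrac{\ii r}{2}\big)\ee^{\ii\theta}.
\]
Suppose the negative gradient is tangent to the circle at the midpoint of the rod, and drives it at angular speed $\omega$.
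The leading end then has a loss that is lower by $\rho r\omega$ in every round.
A common gradient only translates the rod, so the projection has to turn it.
This requires normal vectors $\pm\frac{r\omega}2\ee^{\ii\theta}$ at the two ends.
No planar convex set containing the whole motion has these normals.
At angular distance $\varphi$, the supporting inequalities fail by as much as
\begin{equation}\label{eq:violation}
\omega\Big(\frac{r\rho}2(1-\cos\varphi)+\frac{r^2}4|\sin\varphi|\Big).
\end{equation}

Extra dimensions repair the failure.
In a new plane, let both iterates follow $r_j\ee^{\ii j\theta}$ while the gradient also presses them outward.
This adds slack proportional to $1-\cos j\varphi$.
Since
\begin{equation}\label{eq:series}
|\sin\varphi|=\sum_{k\ge1}\mu_k(1-\cos2k\varphi),\qquad \mu_k=\frac4{\pi(4k^2-1)},
\end{equation}
the frequencies up to $N$ cancel \eqref{eq:violation} to within $O(\omega/N)$.
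The squared gradient norm that they require is a harmonic sum, about $(r\omega)^2\log N/\pi$.
Taking $N\approx\sqrt T$ is enough to keep the iterates on course.
We can therefore afford $r\omega\approx G\sqrt{2\pi/\log T}$, with $\rho\approx R$.
The next theorem makes this precise. All proofs are in the appendix.

\begin{theorem}\label{thm:start}
Consider any transition method with an adaptive start and $\delta_t=O(t^{-1/2})$.
Fix $\zeta\in(0,1)$ and a sign $\sigma\in\{-1,1\}$.
For every sufficiently large $T$, there is a linear instance of dimension $O(\log T)$ on which
\[
\sigma\,\Gamma_T\ \ge\ (1-\zeta)\,RG\,T\sqrt{\frac{2\pi}{\log T}} .
\]
\end{theorem}

The theorem covers \AdaB{} and \AMSB{} with the default bounds, and every hard switch at a fixed time.
The adaptive start is used only to create the rod, whose length $r$ cancels from the leading term.

Bounds that close more slowly allow a larger gap.
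A persistent difference in step size compensates for larger errors in the normal vectors, so fewer frequencies are needed.

\begin{theorem}\label{thm:slow}
Consider \AdaB{} or \AMSB, and suppose that $\delta_T^+:=\eta_u(T)-\alpha^*$ satisfies $\delta_T^+=\Omega(T^{-1/2}\log T)$.
Fix $\zeta\in(0,1)$.
For every sufficiently large $T$, there is a linear instance of dimension $O(\log(1/\delta_T^+))$ on which
\[
-\Gamma_T\ \ge\ (1-\zeta)\,RG\,T\sqrt{\frac{\pi}{\log(1/\delta_T^+)}} .
\]
\end{theorem}

In this second result the gap favors the clipped method.
Finally, a loss with a kink can turn the rod without any help from the projection.

\begin{theorem}\label{thm:kink}
Consider \AdaB{} or \AMSB{} with $\beta_{1t}\equiv0$, $\eta_u(1)>\alpha^*$ and $\delta_t=O(t^{-1/2})$.
There is $c>0$ such that, for either sign $\sigma$ and every sufficiently large $T$, some instance on a disc in $\R^2$ has $\sigma\Gamma_T\ge cT$.
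Each $f_t$ is a maximum of at most two affine functions and is differentiable at $x_t$ and $y_t$.
\end{theorem}

\begin{remark}
These results are consistent with $O(\sqrt T)$ regret.
On a changing loss sequence, an algorithm can do much better than every fixed decision.
On i.i.d.\ losses, two algorithms with $O(\sqrt T)$ regret have an expected gap of $O(\sqrt T)$.
Our examples therefore concern online performance and say nothing about test error.
They also depend on the horizon, and we have not tried to make the asymptotics effective at practical values of $T$.
\end{remark}

\section{Convergence to SGD under Dynamic Bounds}

We now show that the helices cannot be improved upon for smooth losses.
The proof uses no property of the learning rates except that they lie between the bounds.

\begin{theorem}\label{thm:upper}
Consider any transition method, and put $\Lambda_t=\log\big(\ee+(\delta_t+t^{-1/2})^{-1}\big)$.
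Uniformly over smooth instances of all dimensions,
\[
|\Gamma_T|\ \le\ (1+o(1))\,RG\sum_{t=1}^T\sqrt{\frac{\pi}{\Lambda_t}} .
\]
In particular, $\Gamma_T=o(T)$.
\end{theorem}

The idea is as follows.
The distance between the runs can shrink only by a bounded amount, so a normal vector at one iterate is usually almost normal at the other.
This forces the rotation of $x_t-y_t$ to show up, at every time scale, as a correlation between the normal vectors and the motion.
The sum of these correlations over the scales is a truncated Hilbert transform, which is bounded on $L^2$.
Hence the squared speed of rotation is at most a constant divided by the number of scales.

\begin{corollary}\label{cor}
Consider \AdaB{} or \AMSB{} with $\eta_u(t)-\alpha^*=\Theta(t^{-p})$ and $\alpha^*-\eta_l(t)=O(t^{-p})$, where $p>0$.
The supremum over smooth instances of all dimensions satisfies
\[
\sup|\Gamma_T|=(1+o(1))\,RG\,T\sqrt{\frac{\pi}{\min\{p,1/2\}\,\log T}},
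\]
and so does the supremum over linear instances.
For the default bounds, and also for a hard switch at a fixed time, both suprema equal $(\sqrt{2\pi}+o(1))RG\,T/\sqrt{\log T}$.
\end{corollary}

The upper bound follows from Theorem~\ref{thm:upper}, because $\Lambda_t=\min\{p,1/2\}\log t+O(1)$; for the hard switch, $\Lambda_t=\frac12\log t+O(1)$.
The lower bound is Theorem~\ref{thm:slow} when $p<1/2$, and Theorem~\ref{thm:start} otherwise.
None of $\alpha$, $\alpha^*$, $\beta_1$, $\beta_2$ and $L$ appears in the leading term.

\medskip
It remains to relate these results to earlier work.
The closest papers are \citet{luo} and \citet{savarese}, whose theorems concern a fixed comparator.
We know of no earlier $o(T)$ bound on $\Gamma_T$ for general feasible sets, and the standard tools do not give one.
The dynamic regret bound of \citet{zinkevich} is of order $\sqrt T$ times the path length of the comparator, and the path of \Sgd{} can have length of order $\sqrt T$.
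Non-expansiveness arguments \citep{hardt} keep two runs at a bounded distance, which again yields $O(T)$.
\citet{cai} prove $O(\sqrt T)$ regret for gradient descent against the image of its own trajectory under any fixed proximal map, but a second run need not be such an image.
The situation is different for follow-the-regularized-leader.
With standard tunings its regret is also bounded below by $-O(\sqrt T)$ \citep{gofer,guzman}, so two such runs always have similar losses.
Instability caused by non-smooth losses is known from \citet{bassily}; Theorem~\ref{thm:kink} is a planar example in that spirit, for the cumulative loss.

In continuous time, projected descent on linear losses is the stop operator of hysteresis theory.
\citet{desch} and \citet{krejci} relate its local Lipschitz continuity to the smoothness of the boundary of a fixed set.
Our estimate holds uniformly over all sets and over long horizons.
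Two of our ideas have classical relatives: helices built from cosine expansions \citep{vns}, and $\sqrt{\log}$ bounds obtained by summing an $L^2$ quantity over scales \citep[see][]{ln}.
Our treatment of momentum uses the rearrangement of \citet{alacaoglu}.

\section{Future Work}

The examples in Theorems~\ref{thm:start} and~\ref{thm:slow} use specially shaped sets of growing dimension.
We have not determined the worst gap for smooth losses in a fixed dimension, or on familiar sets such as balls and boxes.
For slowly closing bounds, we match the upper bound only with examples on which the clipped method wins, so its largest possible deficit remains open.
It would also be useful to know whether a single infinite loss sequence in a Hilbert space can keep a gap of order $T/\sqrt{\log T}$ at all large horizons.

\section{Conclusion}

On smooth online convex problems with bounded feasible sets and $1/\sqrt t$ decay, dynamic bounds do bring the average loss of an adaptive method to that of \Sgd.
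For the default bounds, the worst-case difference is asymptotic to $RG\sqrt{2\pi/\log T}$.
No faster schedule of bounds reduces it while keeping an adaptive start.

\appendix
\section*{Appendix}

We assume throughout that $R=G=1$ and that $\F$ lies in the unit ball about the origin.
To reach this case, translate, divide points by $R$, and divide losses by $RG$.
Learning rates are multiplied by $G/R$, and all hypotheses keep their form.
In Theorems~\ref{thm:start} and~\ref{thm:slow} it suffices to obtain the factor $(1-\zeta)^3-o(1)$ for every $\zeta\in(0,1/10]$.

\section{Auxiliary Lemmas}

Put $\bar\beta_t=\beta_{1t}/(1-\beta_{1t})$. The momentum recursion is equivalent to
\begin{equation}\label{eq:invert}
g_t=m_t+\bar\beta_t(m_t-m_{t-1}).
\end{equation}
Define $F_0=0$, $F_t=\beta_{1t}F_{t-1}+(1-\beta_{1t})f_t$, and $D_t=F_t(x_{t+1})-F_t(y_{t+1})$.
On a linear instance the two methods have the same $m_t$, and $D_t=\ip{m_t}{x_{t+1}-y_{t+1}}$.

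\begin{lemma}\label{lem:basic}
On a smooth instance, every transition method, including \Sgd, satisfies
\begin{equation}\label{eq:proj}
\ip{-m_t-\Delta x_t/\eta_t}{v-x_{t+1}}\le0\qquad\text{for all }v\in\F.
\end{equation}
Moreover, $\|\Delta x_t\|\le\eta_u(t)/\sqrt t$, $\|m_t-\nabla F_t(x_{t+1})\|=O(t^{-1/2})$, and
\[
\Gamma_T=\sum_{t=1}^TD_t+O(\sqrt T).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:proj} is the optimality condition for the projection.
Taking $v=x_t$ and using $\|m_t\|\le1$ gives $\|\Delta x_t\|^2/\max_i\eta_{t,i}\le\|\Delta x_t\|$, which is the step bound.

Each $F_t$ is a non-negative combination of losses with total weight at most one.
It is therefore convex, has an $L$-Lipschitz gradient, and is $1$-Lipschitz on $\F$.
We have
\[
m_t-\nabla F_t(x_t)=\beta_{1t}\big(m_{t-1}-\nabla F_{t-1}(x_t)\big).
\]
So $E_t=\|m_t-\nabla F_t(x_{t+1})\|$ satisfies $E_0=0$ and $E_t\le\beta_1E_{t-1}+L\|\Delta x_t\|$, whence $E_t=O(t^{-1/2})$.

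Finally,
\[
\beta_{1t}D_{t-1}+(1-\beta_{1t})\big(f_t(x_t)-f_t(y_t)\big)=F_t(x_t)-F_t(y_t)=D_t+O(t^{-1/2}).
\]
Thus $f_t(x_t)-f_t(y_t)=D_t+\bar\beta_t(D_t-D_{t-1})+O(t^{-1/2})$.
The middle terms sum to $O(1)$ by summation by parts, since $\bar\beta_t$ is bounded and monotone and $|D_t|\le2$.
\end{proof}

The next lemma thins out the series \eqref{eq:series}, which keeps the dimension logarithmic.

\begin{lemma}\label{lem:cos}
For each $\zeta\in(0,1/10]$ there are numbers $c_j\ge0$, $j\ge2$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_jc_j(1-\cos j\varphi)\ge|\sin\varphi|$ for all real $\varphi$.
\item[(b)] $\sum_jc_j\le1$ and $\sum_{j\ge N}c_j=O(1/N)$.
\item[(c)] $\sum_{j\le N}jc_j\le(1+\zeta)\frac2\pi\log N+O(1)$.
\item[(d)] Only $O(\log N)$ of $c_2,\dots,c_N$ are non-zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Identity \eqref{eq:series} is the Fourier series of $|\sin\varphi|$ combined with $\sum_k\mu_k=2/\pi$.
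Choose an integer $B$ so large that $\vartheta=2^{1-B}$ satisfies $(1+\zeta)(1-4\sqrt\vartheta)\ge1$.
Let $\bar k$ be $k$ with all but its leading $B$ binary digits set to zero.
Then $k/2\le(1-\vartheta)k\le\bar k\le k$. Define
\[
c_j=(1+\zeta)\sum_{k:\,2\bar k=j}\mu_k .
\]
Each dyadic range contains at most $2^B$ values of $\bar k$, which gives (d).
Part (b) holds because $(1+\zeta)2/\pi<1$ and $2\bar k\ge N$ implies $k\ge N/2$.
Part (c) holds because $2\bar k\le N$ implies $k\le N$, and $\sum_{k\le N}2k\mu_k=\frac2\pi\log N+O(1)$.

Both sides of (a) have period $\pi$, so let $|\varphi|\le\pi/2$.
We have $|\cos2k\varphi-\cos2\bar k\varphi|\le\min\{2,4\vartheta k^2\varphi^2\}$ and $\mu_k\le4/(3\pi k^2)$.
Also $\sum_k\min\{k^{-2},A^2\}\le2A$ for $A\ge0$, by comparison with the integral. Hence
\[
\sum_k\mu_k|\cos2k\varphi-\cos2\bar k\varphi|\le\frac{16}{3\pi}\sqrt{2\vartheta}\,|\varphi|\le4\sqrt\vartheta\,|\sin\varphi|.
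\]
Now (a) follows from \eqref{eq:series} and the choice of $B$.
\end{proof}

\noindent\textbf{The feasible set}\quad
Fix $0<r\le\zeta\le1/10$. Constants may now depend on $r$ as well.
Put
\[
\rho=1-\zeta,\qquad r_1=\sqrt{r/2},\qquad r_j=\frac r2\sqrt{c_j/j}\quad(j\ge2).
\]
For $N\ge2$, let $J=\{j\le N:r_j>0\}$.
We work in $\C\times\C^J\times\R$, which has dimension $O(\log N)$.
We call the first factor the \emph{base plane} and the last the \emph{height}. Define
\[
z(\theta)=\big(\rho\ee^{\ii\theta},(r_j\ee^{\ii j\theta})_{j\in J},0\big),\quad
w(\theta)=\big(\ii r\ee^{\ii\theta},0,0\big),\quad
\nu(\theta)=\big(0,(jr_j\ee^{\ii j\theta})_{j\in J},1\big),
\]
and set $P^\pm=z\pm w/2$ and $\nu^\pm=\nu\mp w'/2$.
Let $\F$ be the convex hull of the two curves $P^\pm$ and the segment
\[
\mathcal B=\{z(0)+(\ii\lambda,0,-\zeta):-\zeta\le\lambda\le\zeta\}.
\]
Every point of $\F$ has height at most zero, and its component in plane $j\in J$ has norm at most $r_j$.

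\begin{lemma}\label{lem:set}
The set $\F$ lies in the unit ball.
There is a constant $C$ such that $\ip{\nu^\pm(\theta)}{v-P^\pm(\theta)}\le C/N$ for all $\theta$ and all $v\in\F$.
\end{lemma}

\begin{proof}
It suffices to check the points that generate $\F$.
Their squared norms are at most
\[
\rho^2+2\zeta^2+\sum_jr_j^2\le(1-\zeta)^2+2\zeta^2+\zeta/2+\zeta^2/8\le1 .
\]
For signs $\sigma,\sigma'$, direct computation gives
\begin{align*}
\ip{\nu^\sigma(\theta)}{P^{\sigma'}(\theta+\varphi)-P^\sigma(\theta)}
&=\frac{\sigma r}2\Big(\rho(\cos\varphi-1)-\frac{\sigma'r}2\sin\varphi\Big)-\sum_{j\in J}jr_j^2(1-\cos j\varphi)\\
&\le\frac{r^2}4\Big(|\sin\varphi|-\sum_{j=2}^Nc_j(1-\cos j\varphi)\Big)\le\frac CN .
\end{align*}
The first inequality uses $r_1^2=r/2$, and the second uses Lemma~\ref{lem:cos}(a) and (b).
The same bound holds for $v=z(0)$, the midpoint of $P^+(0)$ and $P^-(0)$.
Moving from $z(0)$ to a point of $\mathcal B$ adds at most $r\zeta/2-\zeta<0$ to the inner product.
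\end{proof}

\noindent\textbf{The reference paths}\quad
Let $N=N(T)\to\infty$ with $N=O(\sqrt T)$, and let $\bar\alpha\in[\alpha^*,\eta_u(1)]$, possibly depending on $T$. Put
\[
h_t=\frac{\bar\alpha}{\sqrt t},\qquad t_0=\lceil\zeta T\rceil,\qquad
\omega=\frac{1-\zeta}{r}\sqrt{\frac\pi{\log N}},\qquad
\omega_t=\omega\min\Big\{1,\frac{(t-t_0)_+}{\sqrt T}\Big\}.
\]
Note that $\omega\to0$. Starting from $\theta_1=0$, define
\[
\theta_{t+1}=\theta_t+\omega_th_t,\qquad p_t^\pm=P^\pm(\theta_t),\qquad
u_t=\frac{z(\theta_{t+1})-z(\theta_t)}{h_t}+\omega_t\nu(\theta_{t+1}).
\]
In particular, $\theta_t=0$ and $u_t=0$ for $t\le t_0$.

\begin{lemma}\label{lem:ref}
The following hold uniformly for $t_0\le t\le T$ and $v,v'\in\F$.
\begin{enumerate}
\item[(a)] $\ip{u_t-\Delta p_t^\pm/h_t}{v-p_{t+1}^\pm}\le\varepsilon$ for some $\varepsilon=O(\omega/N)$.
\item[(b)] $\sum_{t=t_0}^T\ip{u_t}{p_{t+1}^+-p_{t+1}^-}=\big((1-\zeta)^3+o(1)\big)T\sqrt{\pi/\log N}$.
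\item[(c)] $\|u_t\|^2\le1-\zeta+o(1)$, $\|u_t-u_{t-1}\|=o(1)$ and $\|u_t\|_\infty=o(1)$.
\item[(d)] Both $|\ip{u_t}{v-v'}|$ and $h_t^{-1}\sum_i|\Delta p_{t,i}^\pm|\,|v_i-v_i'|$ are at most $\omega\,\Phi(\|v-v'\|)$.
Here $\Phi$ is finite, non-decreasing and independent of $T$, and $\Phi(e)\to0$ as $e\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this range of $t$ we have $h_t=O(T^{-1/2})=O(1/N)$.

(a) Taylor's formula for $w$ gives $u_t-\Delta p_t^\pm/h_t=\omega_t\nu^\pm(\theta_{t+1})+O(\omega^2h_t)$.
Apply Lemma~\ref{lem:set}.

(b) The summand equals $\rho r\sin(\omega_th_t)/h_t$, and $\sum_{t\le T}\omega_t=(1-\zeta+o(1))\omega T$.

(c) Let $U=z'+\nu$. The two summands are orthogonal, so Lemma~\ref{lem:cos}(c) gives
\[
\|U\|^2=\rho^2+1+2\sum_{j\in J}j^2r_j^2\le(1+\zeta)\frac{r^2}\pi\log N+O(1).
\]
Hence $\omega^2\|U\|^2\le(1-\zeta)^2(1+\zeta)+o(1)\le1-\zeta+o(1)$.
A shift of $\theta$ by $\varphi$ moves each of $z'$ and $U$ by at most $N|\varphi|\,\|U\|$, which is $O(1)$ when $|\varphi|\le\omega h_t$.
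It follows that $u_t=\omega_tU(\theta_{t+1})+O(\omega)$ and $u_t-u_{t-1}=O(\omega+T^{-1/2})$.
The base and height components of $u_t$ have norm at most $\omega$, and its component in plane $j$ has norm at most $2\omega jr_j$.
By Lemma~\ref{lem:cos}(b), $jc_j$ is bounded, and hence so is $jr_j$. Thus $\|u_t\|_\infty=O(\omega)$.

(d) The component bounds just given also hold for $\Delta p_t^\pm/h_t$.
Applying Cauchy--Schwarz in each plane proves the claim with
\[
\Phi(e)=2e+2\sum_{j\ge1}jr_j\min\{2r_j,e\}.
\]
Since $\sum_jjr_j^2<\infty$, dominated convergence gives $\Phi(e)\to0$ as $e\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:start}}

\begin{proof}
Choose $\gamma\ne0$, independent of $T$, with $\psi_1(\gamma)\ne\alpha^*$, $\eta_u(1)|\gamma|\le\zeta$ and $|\gamma|\le(1-\beta_1)/2$.
Put $m=(1-\beta_{11})\gamma$.
Use the construction above with
\[
r=|m|\,|\psi_1(\gamma)-\alpha^*|\in(0,\zeta],\qquad N=\lceil\sqrt T\rceil,\qquad\bar\alpha=\alpha^*.
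\]
We prescribe the vectors $m_t$, recover $g_t$ from \eqref{eq:invert}, and set $f_t(v)=\ip{g_t}v$.

\emph{Separating the runs.}
Let $\mathbf e$ be the coordinate vector along the imaginary axis of the base plane.
When identifying that plane with $\C$, we may let $\mathbf e$ correspond to either $\ii$ or $-\ii$.
Let $\mathbf e_h$ be the coordinate vector of the height. Take
\[
x_1=z(0)-\zeta\mathbf e_h+\tfrac12(\psi_1(\gamma)+\alpha^*)m\,\mathbf e\in\mathcal B,\qquad m_1=m\mathbf e .
\]
Then $g_1=\gamma\mathbf e$, and the first step takes the two methods to the two points $P^\pm(0)-\zeta\mathbf e_h$ of $\mathcal B$.
Choose the identification so that $x_2$ lies below $P^{-\sigma}(0)$ and $y_2$ lies below $P^\sigma(0)$.

Next take $m_t=-|\gamma|\mathbf e_h$ for $2\le t\le t_1$, where $t_1$ is a constant with $\eta_l(1)|\gamma|\sum_{t=2}^{t_1}t^{-1/2}\ge\zeta$.
Both iterates rise along vertical segments contained in $\F$.
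Since $\F$ has no point of positive height, a diagonally weighted projection only resets an overshooting height to zero.
So the iterates reach $P^{-\sigma}(0)$ and $P^\sigma(0)$ and stay there.

For $t>t_1$ take $m_t=-u_t$.
For large $T$ we have $t_0>t_1+1$, and therefore
\[
x_{t_0}=p_{t_0}^{-\sigma},\qquad y_{t_0}=p_{t_0}^{\sigma},\qquad\sum_{t<t_0}D_t=O(1).
\]
The gradients are admissible.
For $t\le t_0$, \eqref{eq:invert} gives $\|g_t\|\le2|\gamma|/(1-\beta_1)\le1$.
For $t>t_0$, Lemma~\ref{lem:ref}(c) gives $\|g_t\|\le\sqrt{1-\zeta}+o(1)\le1$.

\emph{Following the reference paths.}
Let $t\ge t_0$. Write $p_t=p_t^{-\sigma}$, $e_t=x_t-p_t$, and $q_{t,i}=1-h_t/\eta_{t,i}$.
Then $\|q_t\|_\infty\le\delta_t/\eta_l(1)=O(T^{-1/2})$.
Add \eqref{eq:proj} at $v=p_{t+1}$ to Lemma~\ref{lem:ref}(a) at $v=x_{t+1}$, and multiply by $h_t$:
\[
\ip{\Delta e_t}{e_{t+1}}\le h_t\varepsilon+\ip{q_t\odot(\Delta p_t+\Delta e_t)}{e_{t+1}} .
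\]
Twice the left side equals $\|e_{t+1}\|^2-\|e_t\|^2+\|\Delta e_t\|^2$.
Also $2\ip{q_t\odot\Delta e_t}{e_{t+1}}\le\|\Delta e_t\|^2+\|q_t\|_\infty^2\|e_{t+1}\|^2$.
With Lemma~\ref{lem:ref}(d), we obtain
\[
\|e_{t+1}\|^2-\|e_t\|^2\le2h_t\varepsilon+2\|q_t\|_\infty h_t\omega\Phi(2)+\|q_t\|_\infty^2\|e_{t+1}\|^2
\le\frac CT\big(\omega+\|e_{t+1}\|^2\big).
\]
Since $e_{t_0}=0$, it follows that $\omega+\|e_t\|^2\le(1-C/T)^{-T}\omega=O(\omega)$ for $t_0\le t\le T+1$.
The same argument, with $q_t=0$, applies to $y_t-p_t^\sigma$.
Both errors therefore tend to zero uniformly in $t$.

By Lemma~\ref{lem:ref}(d),
\[
\sigma D_t=-\sigma\ip{u_t}{x_{t+1}-y_{t+1}}=\ip{u_t}{p_{t+1}^+-p_{t+1}^-}+o(\omega).
\]
Summing, and using Lemmas~\ref{lem:basic} and~\ref{lem:ref}(b), gives
$\sigma\Gamma_T\ge((1-\zeta)^3-o(1))T\sqrt{2\pi/\log T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}

\begin{proof}
Write $\delta=\delta_T^+$ and $\Lambda=\log(1/\delta)$, and recall that $\delta\to0$.
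Use the construction with
\[
r=\zeta,\qquad N=\lceil\Lambda/\delta\rceil,\qquad\bar\alpha=\alpha^*+\delta/2 .
\]
The hypothesis gives $N=O(\sqrt T)$, and $\log N=(1+o(1))\Lambda$.
Take $x_1=z(0)$ and $m_t=-u_t$ for all $t$, and define linear losses by \eqref{eq:invert}.
Lemma~\ref{lem:ref}(c) shows that, for large $T$, all gradients satisfy $\|g_t\|\le1$ and $\|g_t\|_\infty\le\alpha/\eta_u(1)$.
Consequently \AdaB{} and \AMSB{} use the rate $\eta_u(t)/\sqrt t$ in every coordinate.

Consider either of the two runs.
Let $a_t$ be its scalar learning rate, and let $e_t=x_t-p_t^+$ or $e_t=y_t-p_t^-$, respectively.
For $t\ge t_0$, add $a_t$ times \eqref{eq:proj} to $h_t$ times Lemma~\ref{lem:ref}(a), each evaluated at the other path.
This gives
\begin{equation}\label{eq:compare}
(a_t-h_t)\ip{u_t}{e_{t+1}}\ge\ip{\Delta e_t}{e_{t+1}}-h_t\varepsilon
\ge\tfrac12\big(\|e_{t+1}\|^2-\|e_t\|^2\big)-h_t\varepsilon .
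\end{equation}
For $t\le T$, the factor $a_t-h_t$ is positive for the clipped method and negative for \Sgd.
In both cases $W_t=1/|a_t-h_t|$ is non-decreasing and at most $2\sqrt t/\delta$.
Multiply \eqref{eq:compare} by $W_t$ and sum by parts, using $\|e_t\|\le2$.
We find that each of
\[
\sum_{t=t_0}^T\ip{u_t}{x_{t+1}-p_{t+1}^+}\qquad\text{and}\qquad\sum_{t=t_0}^T\ip{u_t}{p_{t+1}^--y_{t+1}}
\]
is at least
\[
-\frac{4\sqrt T}\delta-\frac{2\bar\alpha\varepsilon T}\delta
=-O\Big(\frac T{\log T}\Big)-O\Big(\frac{\omega T}\Lambda\Big)=-o(\omega T).
\]
Add these two sums to the sum in Lemma~\ref{lem:ref}(b).
The result is $-\sum_tD_t$, so Lemma~\ref{lem:basic} yields
$-\Gamma_T\ge((1-\zeta)^3-o(1))T\sqrt{\pi/\Lambda}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kink}}

\begin{proof}
Let $\F$ be the unit disc in $\C$, and put
\[
\gamma=\min\Big\{1,\frac\alpha{\eta_u(1)},\frac1{10\eta_u(1)}\Big\},\qquad r=(\eta_u(1)-\alpha^*)\gamma .
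\]
All gradients below have norm at most $\gamma$, so the clipped method uses the rate $\eta_u(t)/\sqrt t$.
Start at $\frac12\pm\frac\ii2(\eta_u(1)+\alpha^*)\gamma$, with a linear first loss of gradient $\pm\ii\gamma$.
The two methods move to $(1+\ii r)/2$ and $(1-\ii r)/2$, in whichever order we wish.
Use zero losses for $2\le t<t_0:=\lceil T/2\rceil$.

Let $\kappa\in(0,1)$ be a small constant and $\varphi=\kappa/\sqrt T$. For $t_0\le t\le T+1$ define
\[
\ell_t=r\Big(1-\frac{t-t_0}T\Big),\qquad p_t^\pm=\tfrac12(1\pm\ii\ell_t)\,\ee^{\ii(t-t_0)\varphi}\in\F .
\]
For large $T$ we have $\ell_t\ge r/3$.
Let $a_t^\pm$ be the learning rate of the method located at $p_{t_0}^\pm$, and put $g_t^\pm=-\Delta p_t^\pm/a_t^\pm$.
Then $\|g_t^\pm\|\le(\kappa+r/\sqrt T)/\alpha^*\le\gamma$ for small $\kappa$ and large $T$.
With $k_t=\ell_t-\ell_{t+1}\cos\varphi\in[r/T,2r/T]$, we compute
\[
A_t^\pm:=\ip{g_t^\pm}{p_t^--p_t^+}=\frac{\ell_t(\sin\varphi\mp k_t)}{2a_t^\pm}.
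\]
For large $T$, the number $A_t^+$ is bounded below by a positive constant. Moreover,
\[
\frac{\sin\varphi+k_t}{\sin\varphi-k_t}\ge1+\frac{2r}{\kappa\sqrt T},\qquad
\frac{a_t^-}{a_t^+}\le1+\frac C{\sqrt T},
\]
where $C$ does not depend on $\kappa$.
Hence $A_t^+<A_t^-$ if $\kappa<2r/C$.
Put $A_t=(A_t^++A_t^-)/2$ and
\[
f_t(v)=\max\big\{\ip{g_t^+}{v-p_t^+},\ A_t+\ip{g_t^-}{v-p_t^-}\big\}.
\]
Only the first piece is active at $p_t^+$, and only the second at $p_t^-$.
By induction, the two methods follow the two paths exactly.
Their losses differ by $f_t(p_t^-)-f_t(p_t^+)=A_t$ in each of at least $T/2$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We first prove a statement about two curves, and then apply it to the interpolated iterates.

\begin{lemma}\label{lem:curves}
Let $0<\varepsilon<1$ and $S\ge1/\varepsilon$.
Let $x,y:[0,S]\to\F$ be Lipschitz, let $a,b:[0,S]\to\R^d$ be measurable, and put $u=x'+a$ and $\tilde u=y'+b$.
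Suppose that, almost everywhere,
\begin{enumerate}
\item[(i)] $\ip a{v-x}\le\varepsilon$ and $\ip b{v-y}\le\varepsilon$ for all $v\in\F$;
\item[(ii)] $\|x'\|^2+\|a\|^2\le1+\varepsilon$ and $\|y'\|^2+\|b\|^2\le1+\varepsilon$;
\item[(iii)] $\|u-\tilde u\|^2\le L\big(\varepsilon-\ip{u-\tilde u}{x-y}\big)$.
\end{enumerate}
Then, with an $o(1)$ term that depends only on $\varepsilon$ and $L$ and vanishes as $\varepsilon\to0$,
\[
\Big|\int_0^S\ip u{x-y}\,ds\Big|\le(1+o(1))\,S\sqrt{\frac\pi{\log(1/\varepsilon)}} .
\]
By symmetry, the same bound holds with $\tilde u$ in place of $u$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log(1/\varepsilon)$ and
\[
w=x-y,\qquad z=\tfrac12(x+y),\qquad n=\tfrac12(a+b),\qquad e=u-\tilde u=w'+a-b .
\]
Outside $[0,S]$, extend $x,y$ by their end values and $a,b,e$ by zero.
We write $\|\cdot\|_2$ for the norm of $L^2(\R;\R^d)$ and use the unitary Fourier transform with kernel $\ee^{-\ii\xi s}$.

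\emph{Step 1: the curves nearly share their normals.}
By (i) and (iii), the three functions
\[
\varepsilon+\ip aw,\qquad\varepsilon-\ip bw,\qquad\varepsilon-\ip ew
\]
are non-negative on $[0,S]$.
Their sum is $3\varepsilon-(\|w\|^2/2)'$, whose integral is at most $3\varepsilon S+2\le5\varepsilon S$.
Writing $\chi=\varepsilon+|\ip aw|+|\ip bw|$, we deduce that
\begin{equation}\label{eq:small}
\int_0^S\chi\le8\varepsilon S,\qquad\int_0^S\|e\|^2\le5L\varepsilon S .
\end{equation}

\emph{Step 2: an inequality at each time scale.}
Fix $s\in[0,S]$ and $\tau\in\R$.
Consider the four inner products of $a(s)$ or $b(s)$ with $x(s)-x(s+\tau)$ or $y(s)-y(s+\tau)$.
By (i), each is at least $-\chi(s)$. For example,
\[
\ip{a(s)}{y(s)-y(s+\tau)}=\ip{a(s)}{x(s)-y(s+\tau)}-\ip{a(s)}{w(s)}\ge-\chi(s).
\]
Their sum is $4\ip{n(s)}{z(s)-z(s+\tau)}$, and one of their signed sums is
\[
\ip{a(s)-b(s)}{w(s)-w(s+\tau)}=\ip{w'(s)-e(s)}{w(s+\tau)-w(s)} .
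\]
A number $A\ge-\chi$ satisfies $|A|\le A+2\chi$.
Since $\|w'\|\le3$ and $\|w\|\le2$, we obtain
\begin{equation}\label{eq:scale}
\begin{split}
\operatorname{sgn}(\tau)\ip{w'(s)}{w(s+\tau)-w(s)}
&\le4\ip{n(s)}{z(s)-z(s+\tau)}\\
&\quad+8\chi(s)+\|e(s)\|\min\{3|\tau|,4\}.
\end{split}
\end{equation}

\emph{Step 3: summing over the scales.}
Let $\tau_0=\varepsilon\Lambda$ and $K(\tau)=\max\{|\tau|,\tau_0\}^{-2}$.
Multiply \eqref{eq:scale} by $K(\tau)$ and integrate over $s\in[0,S]$ and $\tau\in\R$.
We have $\int K=4/\tau_0$ and $\int K(\tau)\min\{3|\tau|,4\}\,d\tau=O(\Lambda)$.
By \eqref{eq:small}, the last two terms therefore contribute $O(S/\Lambda+S\Lambda\sqrt\varepsilon)=o(S)$.

The function $s\mapsto w(s+\tau)-w(s)$ has Fourier transform $\widehat{w'}(\xi)(\ee^{\ii\xi\tau}-1)/(\ii\xi)$, and likewise for $z$.
We apply Plancherel's theorem for each $\tau$ and then exchange the integrals.
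The exchange is valid because the transforms of $w'$, $z'$ and $n$ are bounded and square integrable, while $\int K(\tau)|\ee^{\ii\xi\tau}-1|/|\xi|\,d\tau$ is bounded apart from a logarithmic singularity at $\xi=0$.

Since $K$ is even, the first term on the right of \eqref{eq:scale} pairs $\widehat n$ with $\widehat{z'}$ through a multiplier of modulus
\[
\frac4{|\xi|}\int_\R K(\tau)(1-\cos\xi\tau)\,d\tau\le\frac4{|\xi|}\int_\R\frac{1-\cos\xi\tau}{\tau^2}\,d\tau=4\pi .
\]
By (ii) and convexity of the squared norm, its contribution is at most
\[
4\pi\|n\|_2\|z'\|_2\le2\pi\big(\|n\|_2^2+\|z'\|_2^2\big)\le2\pi(1+\varepsilon)S .
\]
The left side of \eqref{eq:scale} contributes
\[
2\int_\R k(\xi)\|\widehat{w'}(\xi)\|^2\,d\xi,\qquad k(\xi)=\int_0^\infty K(\tau)\frac{\sin\xi\tau}\xi\,d\tau .
\]
We have $k\ge0$: as $K$ is non-increasing on $(0,\infty)$, each positive half-period outweighs the following negative one.
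For small $\varepsilon$ and $0<|\xi|\le\Lambda$, we have $|\xi|\tau_0\le1$.
Discarding the non-negative part $\tau\le\tau_0$ gives
\[
k(\xi)\ge\int_{|\xi|\tau_0}^\infty\frac{\sin v}{v^2}\,dv\ge\log\frac1{|\xi|\tau_0}-2\ge\Lambda-2\log\Lambda-2 .
\]
Here we used $\sin v\ge v-v^3/6$ for $v\le1$ and $\sin v\ge-1$ for $v>1$.
Altogether,
\begin{equation}\label{eq:low}
\int_{|\xi|\le\Lambda}\|\widehat{w'}(\xi)\|^2\,d\xi\le(1+o(1))\frac{\pi S}\Lambda .
\end{equation}

\emph{Step 4: from rotation to loss.}
We have $u=z'+w'/2+a$.
Integration by parts, \eqref{eq:small} and $\varepsilon S\ge1$ give
\[
\int_0^S\ip uw=-\int_0^S\ip z{w'}+O(\varepsilon S).
\]
Let $Z$ equal $z$ on $[0,S]$, decrease linearly to zero over the two adjacent unit intervals, and vanish elsewhere.
Then $\|Z\|_2^2\le S+2$, and $\|Z'\|_2$ and $\|w'\|_2$ are $O(\sqrt S)$.
Split the Plancherel integral at $|\xi|=\Lambda$ and use \eqref{eq:low}:
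\[
\Big|\int_0^S\ip z{w'}\Big|=\Big|\int_\R\ip Z{w'}\Big|
\le\|Z\|_2\sqrt{(1+o(1))\frac{\pi S}\Lambda}+\frac{\|Z'\|_2\|w'\|_2}\Lambda
\le(1+o(1))S\sqrt{\frac\pi\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider first a block of rounds $I=\{t_0,\dots,t_0+M-1\}$, where $t_0$ is large and
\[
E=\delta_{t_0}+t_0^{-1/2},\qquad\Lambda=\Lambda_{t_0},\qquad M=\lfloor t_0/\Lambda\rfloor .
\]
Let $h_t=\alpha^*/\sqrt t$ and $S=\sum_{t\in I}h_t=\Theta(\sqrt{t_0}/\Lambda)$.
Define $x(s)$ by moving from $x_t$ to $x_{t+1}$ at constant velocity in time $h_t$, for each $t\in I$ in turn.
Define $y(s)$ in the same way. On the interval belonging to round $t$, set
\[
u=-\nabla F_t(x_{t+1}),\qquad\tilde u=-\nabla F_t(y_{t+1}),\qquad a=u-x',\qquad b=\tilde u-y' .
\]
By Lemma~\ref{lem:basic}, these vectors and the velocities are bounded, and $x(s)=x_{t+1}+O(E)$.
Moreover, $a$ differs by $O(E)$ from the vector $n_t=-m_t-\Delta x_t/\eta_t$ in \eqref{eq:proj}, since $h_t/\eta_{t,i}=1+O(\delta_t)$.
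This gives (i) with error $O(E)$.
Taking $v=x_t$ in \eqref{eq:proj} gives $\ip{n_t}{x'}\ge0$, so
\[
\|x'\|^2+\|a\|^2=\|u\|^2-2\ip a{x'}\le1+O(E).
\]
The same statements hold for $y$ and $b$.
Co-coercivity of the gradient of a smooth convex function gives
\[
\|u-\tilde u\|^2\le-L\ip{u-\tilde u}{x_{t+1}-y_{t+1}}\le L\big(O(E)-\ip{u-\tilde u}{x-y}\big).
\]
Thus Lemma~\ref{lem:curves} applies with $\varepsilon=CE\Lambda$ for a large constant $C$.
This choice ensures $S\ge1/\varepsilon$, and $\log(1/\varepsilon)=(1+o(1))\Lambda$ as $t_0\to\infty$.

By convexity of $F_t$,
\[
-\ip{\tilde u}{x_{t+1}-y_{t+1}}\le D_t\le-\ip u{x_{t+1}-y_{t+1}} .
\]
Hence $|\sum_{t\in I}h_tD_t|\le(1+o(1))S\sqrt{\pi/\Lambda}+O(ES)$.
Within the block, $h_t=h_{t_0}(1+O(1/\Lambda))$ and $|D_t|\le2$.
Both $E$ and $1/\Lambda$ are $o(\Lambda^{-1/2})$, so
\begin{equation}\label{eq:block}
\Big|\sum_{t\in I}D_t\Big|\le(1+o(1))\,M\sqrt{\pi/\Lambda_{t_0}}\qquad\text{as }t_0\to\infty .
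\end{equation}

Now divide all rounds after a fixed large time into consecutive blocks $I_0,I_1,\dots$ of this form.
Let $I_k$ have first round $s_k$ and length $M_k$.
Complete the block containing $T$ by appending zero losses.
This leaves $\Gamma_T$ unchanged and at most doubles the horizon.
Since $\Lambda_t$ is non-decreasing and $s_k/s_{k-1}\to1$, we have $M_k\le(1+o(1))M_{k-1}$ as $k\to\infty$.
Also $\Lambda_{s_k}\ge\Lambda_t$ for $t\in I_{k-1}$.
So \eqref{eq:block} gives
\[
\Big|\sum_{t\in I_k}D_t\Big|\le(1+o(1))\sum_{t\in I_{k-1}}\sqrt{\pi/\Lambda_t}\qquad\text{as }k\to\infty .
\]
Sum over the blocks and apply Lemma~\ref{lem:basic}.
Any fixed number of initial rounds, and the $O(\sqrt T)$ error, are negligible because
$\sum_{t\le T}\Lambda_t^{-1/2}\ge T/\sqrt{\log(\ee+\sqrt T)}$.
\end{proof}

\end{document}
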